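\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Sharp limits on singular perturbation in the Bradley-Terry models
when the strong connection condition fails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
When the strong connection condition fails on a connected design, some wins are
unanswered: no chain of wins leads back from the loser to the winner. The
Bradley-Terry-$\eps$ model of Yan (2016) ranks such data after adding $\eps$ to
both win counts of every compared pair. We determine how large $\eps$ can be. On
a connected comparison graph $G$, the ranking respects all unanswered wins,
whatever the numbers of games and their results, if and only if
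$2\eps(b(G)-1)\le1$, where $b(G)$ is the size of the largest bond of $G$. The
Rao-Kupper and Davidson models have the same threshold. If the results determine
a total order of the $t$ objects, the Bradley-Terry-$\eps$ ranking misorders at
most $\max\{0,t^2/2-1/\eps\}$ pairs, and this is attained up to $O(t\log t)$
with at most one game per pair. At the recommended value
$\eps=(\log t/t)^{1/2}$, all but $O(\log t)$ objects can be ranked in exactly
the reverse order. We also find the threshold for smooth symmetric convex
penalties, give a penalty without a tuning parameter that respects all
unanswered wins, and show that the bound on the merit ratio in Yan's consistency
theorem cannot be relaxed.
\end{abstract}

\section{Introduction}

The Bradley-Terry model is a standard way of ranking objects from an incomplete
set of paired comparisons. Suppose that there are $t$ objects, that $i$ has
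beaten $j$ in $a_{ij}$ games, and put $n_{ij}=a_{ij}+a_{ji}$. Bradley and Terry
(1952) give object $i$ a merit $u_i>0$ and rank the objects by the maximum
likelihood estimate (MLE) for
\begin{equation}\label{lik}
L(\mathbf u)=\prod_{i\ne j}\Big(\frac{u_i}{u_i+u_j}\Big)^{a_{ij}}.
\end{equation}
Merits are defined up to a common factor. The MLE exists and is unique exactly
under the following condition (Ford, 1957).

\medskip\noindent
Condition A. The directed graph with an arc $i\to j$ whenever $a_{ij}>0$ is
strongly connected.
\medskip

The usual remedy for its failure is a penalty. Conner and Grant (2000) add
$\eps$ to every $a_{ij}$ and study the limit $\eps\to0$. Caron and Doucet (2012)
use Gamma priors, Varin and Firth (2024) a ridge penalty, and Glickman (2026)
pseudo-games and phantom players. Yan (2016) perturbs only the compared pairs,
replacing $a_{ij}$ in \eqref{lik} by
\[
\tilde a_{ij}=a_{ij}+\eps I(n_{ij}>0).
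\]
This is the Bradley-Terry-$\eps$ model, and its maximizer $\hat{\mathbf u}$ is
the penalized MLE (PMLE). Yan conjectures from examples that the ranking does
not depend on $\eps$. He recommends $\eps=(\log t/t)^{1/2}$ and gives a
consistency theorem for this value on dense designs.

Data that violate Condition A still call for certain conclusions. Say that a win
of $i$ over $j$ is \emph{unanswered} if no directed path leads from $j$ to $i$.
For such a pair, $u_i/u_j\to\infty$ along every sequence on which \eqref{lik}
approaches its supremum. We call an estimate \emph{faithful} if
$\hat u_i>\hat u_j$ for every unanswered win. This is a weak form of the standard
by which Yan (2016, Example 2) judges the method.

On acyclic data, faithfulness is a strict version of the linear order
preservation of Csat\'o and R\'onyai (2016). They show by examples that the
logarithmic least squares and eigenvector methods violate it, and theirs is the
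closest earlier work known to us. In a similar spirit, Chebotarev (1994)
restricts the parameter of the generalized row sum method so that a win never
counts against the winner. For balanced schedules, a log-concave prior leaves
the order of the scores unchanged (Szczecinski, 2026). For nonbalanced designs we
know of no earlier threshold for the faithfulness of a penalized Bradley-Terry
estimate, and of no bound on how wrong its ranking can then be.

The error can be large. Suppose that each object beats the next, twice in the
first four pairs and once in the others, and that object $1$ also beats object
$t$ once. The only ranking consistent with these results is
$1\succ2\succ\cdots\succ t$. The PMLE gives this ranking for $\eps\le1/2$. For
$\eps=1$ it gives $t\succ t-1\succ\cdots\succ5$, however large $t$ is.

In Section 2 we find the exact range of $\eps$ that guarantees faithfulness on
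each comparison graph, and the worst ranking error at each $\eps$. Section 3
extends the threshold to the models with ties, and Section 4 gives examples.
Section 5 treats Bayesian rankings and gives a penalty that is always faithful.
Section 6 is a discussion. The proofs are in Appendix A, and Appendix B
determines how far Yan's consistency theorem can be improved.

\section{Limits of the singular perturbation method}

The comparison graph $G$ has an edge $ij$ whenever $n_{ij}>0$. Throughout we
assume the following condition, under which the PMLE exists and is unique
(Yan, 2016, Theorem 1(a)).

\medskip\noindent
Condition B. The graph $G$ is connected.
\medskip

A \emph{bond} is the set of edges between the two parts of a partition of the
objects into two nonempty sets, each inducing a connected subgraph. Let $b(G)$
be the largest number of edges in a bond.

\begin{theorem}\label{bond}
Let $G$ be connected and $\eps>0$. The PMLE is faithful for every win-loss matrix
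with comparison graph $G$ if and only if
\begin{equation}\label{threshold}
2\eps\,(b(G)-1)\le1 .
\end{equation}
In particular, it is faithful for all data on $t\ge3$ objects satisfying
Condition B if and only if $\eps\le1/(2\lfloor t^2/4\rfloor-2)$.
\end{theorem}

To measure the error above the threshold, we use data whose correct ranking is
beyond dispute. Call a win-loss matrix \emph{ordered} if $a_{k,k+1}\ge1$ for all
$k<t$ and $a_{ij}=0$ for all $i>j$. Let
\[
D=\#\{(i,j):i<j,\ \hat u_i\le\hat u_j\}
\]
be the number of misordered pairs. A set of objects is \emph{reversed} if
$\hat u_i<\hat u_j$ for all $i<j$ in the set.

\begin{theorem}\label{profile}
There is an absolute constant $C$ such that the following hold for all $t\ge2$
and $\eps>0$.\\
(a) Every ordered matrix has $D\le\max\{0,\ t^2/2-1/\eps\}$.\\
(b) Some ordered matrix with all $n_{ij}\le1$ has
$D\ge t^2/2-1/\eps-Ct\log t$. If $\eps\ge1/t$, it can be chosen so that all but
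at most $C\log t$ objects are reversed.\\
(c) For some ordered matrix with all $n_{ij}\le1$, in which each object plays at
most four games, all but at most $1/\eps+C\log t$ objects are reversed.
\end{theorem}

Thus the largest possible fraction of misordered pairs is
\begin{equation}\label{fraction}
\max\Big\{0,\ 1-\frac{2}{\eps t^2}\Big\}+O\Big(\frac{\log t}{t}\Big),
\end{equation}
uniformly in $\eps$, whether or not repeated games are allowed.

The proofs use the likelihood equations in the following form. Write
$\beta_i=\log\hat u_i$ and $\sigma(x)=1/(1+e^{-x})$, and define the residuals
\[
f_{ij}=\tilde a_{ij}-(\tilde a_{ij}+\tilde a_{ji})\sigma(\beta_i-\beta_j)=-f_{ji}.
\]
The equation of object $i$ is $\sum_jf_{ij}=0$. Hence, for every set $U$,
\begin{equation}\label{cut}
\sum_{i\in U,\ j\notin U}f_{ij}=0 .
\end{equation}
If $a_{ij}\ge1$ and $a_{ji}=0$, then
\begin{equation}\label{oneway}
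f_{ij}=(a_{ij}+2\eps)\sigma(\beta_j-\beta_i)-\eps,\qquad
\frac{\hat u_i}{\hat u_j}=\frac{a_{ij}+\eps-f_{ij}}{\eps+f_{ij}} .
\end{equation}
So $f_{ij}>-\eps$, and $\hat u_i\le\hat u_j$ if and only if
$f_{ij}\ge a_{ij}/2$. A win over a far weaker object has a residual close to
$-\eps$. About $1/(2\eps)$ such games can therefore overturn one result across
the same cut. The following construction makes the same games overturn a whole
chain of results.

Let $t\ge3$, $r=\lceil12\log t\rceil$, $h\ge1$ and $s=h+2r-1$, and suppose that
$m=t-2s\ge2$. Call $\{1,\dots,h\}$ the head, $\{s+1,\dots,t-s\}$ the middle and
$\{t-h+1,\dots,t\}$ the tail. Each of the following pairs plays once, and the
smaller label wins.
\begin{itemize}
\item The links $(k,k+1)$, $1\le k<t$.
\item The shortcuts $(h+2l,h+2l+2)$, $0\le l<r$, and their images under
$k\mapsto t+1-k$. With the links, they form a row of $r$ triangles from the head
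to the middle and another from the middle to the tail.
\item The long games. In the dense version these are all pairs from two
different groups among the head, the middle and the tail. In the sparse version
they are the pairs $(i,t+1-i)$, $i\le h$.
\end{itemize}
The number of long games involving the head is $q=h(m+h)$ in the dense version
and $q=h$ in the sparse one.

Parts (b) and (c) of Theorem \ref{profile} rest on two lemmas. The first is a
discrete maximum principle, and the second applies it to the construction.

\begin{lemma}\label{maxp}
Let $x_1,\dots,x_m$ and $F_0,\dots,F_m$ be real numbers, and put
$y_k=F_k-F_{k-1}$. Suppose that, for $1\le k<m$,\\
(i) $F_k>1/2$ if and only if $x_k<x_{k+1}$;\\
(ii) $x_k\le x_{k+1}$ implies $y_k\le y_{k+1}$, and $x_k\ge x_{k+1}$ implies
$y_k\ge y_{k+1}$.\\
If $F_0,F_m>1/2$, then $x_1<\cdots<x_m$. If $F_0,F_m\le1/2$, then
$x_1\ge\cdots\ge x_m$.
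\end{lemma}

\begin{lemma}\label{reverse}
In either version of the construction, if $\eps\ge2/t^2$ and $2\eps q>1+1/t$,
then the middle is reversed.
\end{lemma}

\begin{remark}
Computing $b(G)$ is NP-hard (Duarte et al., 2019). By Theorem \ref{bond}, so is
computing the largest $\eps$ that guarantees faithfulness on a given graph. The
value $1/(2|E|)$, where $E$ is the edge set of $G$, always guarantees it.
\end{remark}

\section{Generalized Bradley-Terry-$\eps$ models}

Now let $t_{ij}$ be the number of ties between $i$ and $j$, and count them in
$n_{ij}$. The probability that $i$ beats $j$ is
\[
\frac{u_i}{u_i+\theta u_j}\quad(\theta>1)
\qquad\text{or}\qquad
\frac{u_i}{u_i+u_j+\theta\sqrt{u_iu_j}}\quad(\theta>0)
\]
in the models of Rao and Kupper (1967) and Davidson (1970), respectively. A tie
occurs when neither object wins. The $\eps$ versions use $\tilde a_{ij}$ in place
of $a_{ij}$ and leave $t_{ij}$ unchanged. The PMLE of $(\mathbf u,\theta)$ exists
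and is unique when Condition B holds and at least one tie is observed (Yan, 2016,
Theorem 2(a)). In deciding whether a win is unanswered, we count a tie as an arc
in each direction.

\begin{theorem}\label{ties}
Let $G$ be connected. In each of the Rao-Kupper-$\eps$ and Davidson-$\eps$
models, the PMLE is faithful for all data with comparison graph $G$ and at least
one tie if and only if \eqref{threshold} holds.
\end{theorem}

\section{Numerical examples}

\textit{Example 1.} Take the data of Section 1, with $t\ge6$. The graph is a
cycle, so $b(G)=2$ and every $\eps\le1/2$ gives the correct ranking. By the
likelihood equations, all pairs $(k,k+1)$ have the same residual $F$, and
$f_{1t}=-F$. For $\eps=1$, \eqref{oneway} gives
\[
\Big(\frac{3-F}{1+F}\Big)^4\Big(\frac{2-F}{1+F}\Big)^{t-5}=\frac{2+F}{1-F},
\qquad -1<F<1 .
\]
The left side decreases in $F$ and the right side increases. At $F=1/2$ they
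equal $625/81$ and $5$. Hence $F>1/2$, and objects $5,\dots,t$ are reversed.

\medskip
\textit{Example 2.} For $t=10$, $32$ and $100$, the largest values of $\eps$ that
are faithful on all data are $1/48$, $1/510$ and $1/4998$. The recommended values
are $0.480$, $0.329$ and $0.215$. The graph in Example 1 of Yan (2016) is a tree,
so there $b(G)=1$ and every $\eps$ is faithful.

\medskip
\textit{The 2008 NFL schedule.} Each conference induces a connected graph, and
each of its $16$ teams met four teams of the other conference. So $b(G)\ge64$,
and the threshold \eqref{threshold} is at most $1/126$. Yan used $\eps=0.329$.
This does not show that his ranking of that season is wrong, only that the graph
gives no guarantee at this value.

\section{Bayesian ranking}

One might hope to avoid the problem by using a prior that does not depend on the
design. Consider the maximizer of $\log L-P(\boldsymbol\beta)$, where
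$\boldsymbol\beta$ is the vector of log-merits and $P$ satisfies the following
condition.

\medskip\noindent
Condition P. The function $P:\mathbb R^t\to\mathbb R$ is convex, differentiable
and nonconstant. It is unchanged by permuting the coordinates or adding a common
constant to them.
\medskip

A prior that is not invariant under a common shift is first maximized over the
shift, which does not affect the ranking. Define the slope at infinity
\[
\lambda(\mathbf v)=\lim_{x\to\infty}\frac{P(x\mathbf v)}{x}
=\sup_{\boldsymbol\beta}\,\langle\nabla P(\boldsymbol\beta),\mathbf v\rangle ,
\]
which may be infinite. Let $\mathbf e_k$ be the indicator vector of
$\{1,\dots,k\}$, with $\mathbf e_0=0$, and put
\[
\kappa=\tfrac12\max_{1\le k<t}\lambda(\mathbf e_{k-1}+\mathbf e_{k+1}).
\]

\begin{theorem}\label{bayes}
Under Conditions B and P, the estimate exists and is unique.\\
(a) If $\kappa<1/2$, it is faithful for all data. If $\kappa>1/2$, it is
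unfaithful for some ordered matrix.\\
(b) Suppose also that $P(-\boldsymbol\beta)=P(\boldsymbol\beta)$, and let
$1\le s<t/2$. If $\lambda(\mathbf e_s+\mathbf e_{t-s})>1$, and in particular if
$s>t/(2\kappa)$, then objects $s+1,\dots,t-s$ are reversed for some ordered
matrix.\\
(c) The maximizer of
\begin{equation}\label{new}
L(\mathbf u)\Big(\sum_{i,j=1}^t\frac{u_i}{u_j}\Big)^{-1/2}
\end{equation}
is faithful for every $t$ and all data. For each $t\ge4$ this becomes false if
$1/2$ is replaced by a larger number.
\end{theorem}

Here are three cases, with $t\ge3$. The Gamma prior of Caron and Doucet with
shape $d>1$ gives $P=(d-1)(t\log\sum_ie^{\beta_i}-\sum_i\beta_i)$ up to a
constant. Then $\kappa=(d-1)(t-2)$, so the threshold is $d=1+1/(2t-4)$.

Independent normal priors with a common mean and variance have $\kappa=\infty$.
However large the variance is, all objects except the first and the last can be
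reversed.

The perturbation of Conner and Grant has
$\lambda(\mathbf v)=\eps\sum_{i<j}|v_i-v_j|$. Hence
$\kappa=\eps(\lfloor t^2/4\rfloor-1)$, and part (b) applies as soon as
$2\eps s(t-s)>1$. The proof of Theorem \ref{profile}(a) also covers this
perturbation. When repeated games are allowed, its largest fraction of misordered
pairs is therefore again \eqref{fraction}. To this order, perturbing only the
compared pairs gains nothing in the worst case.

\section{Discussion}

Every $\eps>0$ gives a PMLE, but a guarantee of faithfulness on all designs
requires $\eps\le(2+o(1))/t^2$. When $\eps t^2\to\infty$, the worst case is an
almost complete reversal. The cause is that the perturbations of different pairs
add up across a cut. The penalty in \eqref{new} moves less than half a win across
any cut, whatever the number of objects.

These are worst-case results, and they do not say how often reversals occur in
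practice. The counterexamples for Theorems \ref{bond}, \ref{ties} and
\ref{bayes} use many games on some pairs, whereas those for Theorem
\ref{profile} use at most one. If all the numbers $n_{ij}$ are prescribed, the
threshold can exceed \eqref{threshold}. For example, every $\eps$ is faithful in
a balanced round robin without ties. We have not determined the threshold for
general prescribed $n_{ij}$, and we have not treated home-field advantage.

\section*{Appendix A}

\begin{proof}[Proof of Theorem \ref{bond}]
Assume \eqref{threshold}, and let $i$ have an unanswered win over $j$. Let $W$
consist of $j$ and all objects reachable from $j$. Then $i\notin W$, the graph
$G[W]$ is connected, and no member of $W$ has beaten an object outside $W$. Let
$U$ be the component of $G-W$ containing $i$. Every other component of $G-W$ is
adjacent to $W$, so the complement of $U$ is connected. The edges leaving $U$
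thus form a bond containing $ij$, and all its games were won by members of $U$.

If $ij$ is the only edge of this bond, then $f_{ij}=0$ by \eqref{cut}. Otherwise
\eqref{cut} and \eqref{oneway} give $f_{ij}<\eps(b(G)-1)\le1/2$. In both cases
$\hat u_i>\hat u_j$.

Conversely, assume $\eps(b(G)-1)>1/2$. Take a largest bond, with sides $U$ and
$W$, and an edge $ij$ with $i\in U$ and $j\in W$. List $U$ by nonincreasing
distance from $i$ in $G[U]$, followed by $W$ by nondecreasing distance from $j$
in $G[W]$. On every edge, let the earlier object win all the games. Play one game
on each edge of the bond and $N$ games on each other edge, and call the latter
edges heavy. All wins are unanswered.

Every edge leaves some initial segment of the list. Applying \eqref{cut} to that
segment shows that the residual of its winner is at most $\eps|E|$. By
\eqref{oneway}, the gap $\beta_k-\beta_l$ of each heavy edge $k\to l$ tends to
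infinity with $N$.

Suppose that $\beta_i\ge\beta_j$ for infinitely many $N$. For any other edge
$k\to l$ of the bond, there is a directed path from $k$ to $l$ made of $i\to j$
and one or more heavy edges. So $\beta_k-\beta_l\to\infty$ and $f_{kl}\to-\eps$
along these $N$. Now \eqref{cut} gives $f_{ij}\to\eps(b(G)-1)>1/2$, which
contradicts $\beta_i\ge\beta_j$.

The last assertion holds because $b(G)\le\lfloor t^2/4\rfloor$, with equality for
the complete graph.
\end{proof}

\begin{proof}[Proof of Lemma \ref{maxp}]
Let $F_0,F_m>1/2$, and suppose that $\min_kF_k\le1/2$. The first minimizing index
$k$ satisfies $0<k<m$ and $y_k<0\le y_{k+1}$. But (i) gives $x_k\ge x_{k+1}$,
contrary to (ii). So all $F_k>1/2$, and (i) gives the first claim.

Let $F_0,F_m\le1/2$, and suppose that $\max_kF_k>1/2$. The first maximizing index
has $y_k>0\ge y_{k+1}$ and $x_k<x_{k+1}$, again contrary to (ii). This gives the
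second claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{reverse}]
Each game $i\to j$ has residual $f(\beta_i-\beta_j)$, where
$f(x)=(1+2\eps)\sigma(-x)-\eps$ is strictly decreasing and $f(0)=1/2$. Put
$g=\log\{(3+4\eps)/(1+4\eps)\}$, so that $f(g)=1/4$. We first check that
\begin{equation}\label{long}
f(rg)<-1/(2q).
\end{equation}
If $\eps\le1$, then $g\ge\log(7/5)>1/3$. Since $\eps\ge2/t^2$ and $t\ge3$,
\[
-f(rg)\ge\eps-3t^{-4}\ge\eps t/(t+1)>1/(2q).
\]
If $\eps>1$, then $r>10$ gives $e^{rg}\ge1+2r/(1+4\eps)>1+4/(2\eps-1)$. By
\eqref{oneway} this means $f(rg)<-1/2$. So \eqref{long} holds in both cases.

The data are unchanged by relabelling $k$ as $t+1-k$ and exchanging wins with
losses. By uniqueness, $\beta_{t+1-k}=-\beta_k$ under the normalization
$\sum_k\beta_k=0$.

Consider one of the triangles $k,k+1,k+2$, and put $\Delta=\beta_k-\beta_{k+2}$.
Object $k+1$ plays only its two links, so they have equal residuals and hence
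equal gaps. The sum of the two residuals leaving $k$ in the triangle is thus
$f(\Delta)+f(\Delta/2)$, and so is the sum of the two entering $k+2$. By the
equations at the junctions of consecutive triangles, and by symmetry, this sum
has the same value $F$ in all $2r$ triangles.

Put $x_k=\beta_{s+k}$ for $1\le k\le m$. Put $F_0=F_m=F$, and
$F_k=f(x_k-x_{k+1})$ for $0<k<m$. The equation of object $s+k$ reads
$F_k-F_{k-1}=\phi(x_k)$, where $\phi=0$ in the sparse version and
\[
\phi(x)=\sum_{i\in\text{head}}f(\beta_i-x)-\sum_{j\in\text{tail}}f(x-\beta_j)
\]
in the dense version. Since $\phi$ is nondecreasing, Lemma \ref{maxp} applies.
It remains to prove that $F>1/2$.

Suppose that $F\le1/2$. Then $x_1\ge\cdots\ge x_m$ by Lemma \ref{maxp}. In each
triangle, $f(\Delta)+f(\Delta/2)\le1/2$ forces $\Delta>0$, hence $f(\Delta)<1/4$
and $\Delta>g$. Therefore $\beta_h-\beta_j\ge rg$ for every $j$ in the middle or
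the tail.

Put $R_0=0$, $R_h=F$, and $R_k=f_{k,k+1}$ for $0<k<h$. The equation of an object
$k\le h$ is
\begin{equation}\label{head}
R_{k-1}=R_k+\sum_{j:\ (k,j)\text{ long}}f_{kj}.
\end{equation}
Suppose that $R_k\le1/2$ and $\beta_k\ge\beta_h$, as is true for $k=h$. By
\eqref{long}, each term of the sum is less than $-1/(2q)$. Thus $R_{k-1}\le1/2$,
and so $\beta_{k-1}\ge\beta_k$ if $k\ge2$. By downward induction, all $q$ long
games of the head have residuals less than $-1/(2q)$. Summing \eqref{head} over
$k\le h$ gives $0<F-1/2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{profile}]
(a) Suppose that $D>0$. Then $\hat u_k\le\hat u_{k+1}$ for some $k$; call such a
$k$ a break. Apply \eqref{cut} to $\{1,\dots,k\}$. The pair $(k,k+1)$ contributes
at least $1/2$, every other misordered pair contributes at least $0$, and every
correctly ordered pair contributes more than $-\eps$. (All three statements also
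hold for the perturbation of Conner and Grant.) So more than $1/(2\eps)$
correctly ordered pairs satisfy $i\le k<j$.

Let $x$ be the first break and $t-y$ the last, so that $x+y\le t$. At most $xy$
pairs cross both of these cuts. The pairs within the first $x$ objects and within
the last $y$ objects cross neither, and they are all correctly ordered. The
number of correctly ordered pairs therefore exceeds
\[
\frac1\eps-xy+\binom x2+\binom y2
=\frac1\eps+\frac{(x-y)^2-(x+y)}2\ge\frac1\eps-\frac t2 .
\]
Subtracting from $\binom t2$ gives $D<t^2/2-1/\eps$.

(b) By enlarging $C$ we may assume that $t$ is large. We may also assume that
$\eps\ge2/t^2$. Put $n=t-4r+2$, so that the dense version has $m=n-2h$ and
$q=h(n-h)$. If no $h\le n/2-1$ satisfies $2\eps h(n-h)>1+1/t$, then
$1/\eps\ge t^2/2-O(t\log t)$ and there is nothing to prove. Otherwise take the
least such $h$. Then
\[
2h(n-h)\le(1+1/t)/\eps+2n\le1/\eps+3t,
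\]
and Lemma \ref{reverse} gives
\[
D\ge\binom m2=\frac{n^2}2-2h(n-h)-\frac m2
\ge\frac{t^2}2-\frac1\eps-O(t\log t).
\]
If $\eps\ge1/t$, then $h=1$ and $m=t-4r$.

(c) We may assume that $t$ is large and $\eps\ge1/t$. Take the least $h$ with
$2\eps h>1+1/t$. Then $2h\le1/\eps+3$, so $m\ge t-1/\eps-O(\log t)$. If $m<2$,
the claim is trivial. Otherwise apply Lemma \ref{reverse} to the sparse version,
in which no object plays more than four games.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ties}]
Fix $\theta$ at its fitted value. Let $\psi(x)$ be the derivative of the
logarithm of the winning probability with respect to $x=\beta_i-\beta_j$:
\[
\psi(x)=\sigma(\log\theta-x)\qquad\text{or}\qquad
\psi(x)=\frac{e^{-x/2}+\theta/2}{e^{x/2}+e^{-x/2}+\theta}.
\]
In both models $\psi$ is decreasing, $0<\psi<1$ and $\psi(x)+\psi(-x)\ge1$.
Equation \eqref{cut} holds with
\[
f_{ij}=(\tilde a_{ij}+\omega t_{ij})\psi(x)-(\tilde a_{ji}+\omega t_{ij})\psi(-x),
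\]
where $\omega=1$ for Rao-Kupper and $\omega=1/2$ for Davidson. If $i$ won all the
games on the edge $ij$, then $f_{ij}>-\eps$, and $x\le0$ implies
$f_{ij}\ge\psi(0)\ge1/2$. Sufficiency now follows as in Theorem \ref{bond}.

For necessity, use the data from that proof. There is a heavy edge, because
$b(G)\ge2$ implies $t\ge3$. On one heavy edge add one tie and $K$ wins for the
later object, where $K$ is fixed and $N\ge K$. The win of $i$ over $j$ remains
unanswered.

In the Davidson model, $\psi(0)=1/2$. In the Rao-Kupper model,
$\psi(0)=\theta/(1+\theta)$, and the equation for $\theta$ is
\[
\frac{2\theta^2}{\theta^2-1}
=\sum_{k\ne l}(\tilde a_{kl}+t_{kl})\psi(\beta_k-\beta_l)\ge K .
\]
So in both models we can fix $K$ and $c<\eps(b(G)-1)$ such that $\psi(0)\le c$
for all $N\ge K$.

Every residual from an earlier to a later object exceeds $-(\eps+K+1)$. By
\eqref{cut}, the residuals are therefore bounded uniformly in $N$. Hence
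$\psi(\beta_k-\beta_l)\to0$ on each heavy edge, and in particular its gap is
eventually positive. Suppose that $\beta_i\ge\beta_j$ for infinitely many $N$.
Every other edge $k\to l$ of the bond then has a gap at least that of some heavy
edge, so $\psi(\beta_k-\beta_l)\to0$, $\psi(\beta_l-\beta_k)\to1$ and
$f_{kl}\to-\eps$. Thus $f_{ij}\to\eps(b(G)-1)$. But $\beta_i\ge\beta_j$ gives
$f_{ij}\le\psi(0)\le c$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bayes}]
By Condition P, every gradient $\mathbf g=\nabla P(\boldsymbol\beta)$ satisfies
\begin{equation}\label{schur}
\sum_ig_i=0,\qquad \beta_i\ge\beta_j\ \Longrightarrow\ g_i\ge g_j .
\end{equation}
Some gradient is nonzero. The corresponding tangent plane and its permutations
show that $P\to\infty$ as $\max_i\beta_i-\min_i\beta_i\to\infty$, so the estimate
exists. It is unique because $\log L$ is strictly concave modulo shifts under
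Condition B. From now on $\boldsymbol\beta$ is the estimate and $\mathbf g$ is the
gradient there.

Suppose that $i$ has an unanswered win over $j$ and $\beta_i\le\beta_j$. With $U$
as in the first part of the proof of Theorem \ref{bond}, the likelihood equations
give
\begin{equation}\label{force}
\sum_{k\in U}g_k=\sum_{k\in U,\ l\notin U}a_{kl}\,\sigma(\beta_l-\beta_k)\ge\tfrac12 .
\end{equation}
Since $g_i\le g_j$, we get
$\langle\mathbf g,\mathbf 1_{U\setminus\{i\}}+\mathbf 1_{U\cup\{j\}}\rangle\ge1$,
and so $\kappa\ge1/2$. This proves the first half of (a).

For the counterexamples, let $J\subset\{1,\dots,t-1\}$. Take $a_{l,l+1}=N$ for
$l\in J$, $a_{l,l+1}=1$ for $l\notin J$, and no other games. Put
$\Delta_l=\beta_l-\beta_{l+1}$, $F_l=a_{l,l+1}\sigma(-\Delta_l)$ and $F_0=F_t=0$.
The likelihood equations are $F_l-F_{l-1}=g_l$. Write
$\mathbf w=\sum_{l\in J}\mathbf e_l$.

\emph{Claim.} If, for infinitely many $N$, all $\Delta_l\ge0$ and
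$\sum_{l\in J}F_l\le1$, then $\lambda(\mathbf w)\le1$.

Indeed, put $x=\log(N-1)$. For $l\in J$, $F_l\le1$ gives $\Delta_l\ge x$, so the
vector $\boldsymbol\beta-x\mathbf w$ is nonincreasing. By \eqref{schur}, at each
point of the segment from $x\mathbf w$ to $\boldsymbol\beta$ the gradient is a
nonincreasing vector with sum zero. Its inner product with
$\boldsymbol\beta-x\mathbf w$ is therefore nonnegative, so
$P(x\mathbf w)\le P(\boldsymbol\beta)$. Using convexity,
$\Delta_l\le\log(a_{l,l+1}/F_l)$ and $-F_l\log F_l\le1$, we obtain
\[
P(x\mathbf w)-P(0)\le\langle\mathbf g,\boldsymbol\beta\rangle
=\sum_{l=1}^{t-1}F_l\Delta_l\le\log N+t .
\]
Dividing by $x$ and letting $N\to\infty$ proves the claim.

Let $\kappa>1/2$, choose $k$ attaining the maximum in its definition, and take
$J=\{k-1,k+1\}\cap\{1,\dots,t-1\}$. Then $\lambda(\mathbf w)=2\kappa>1$. If the
estimate is faithful, all $\Delta_l>0$. Then $g_k\ge g_{k+1}$ gives
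$F_{k-1}+F_{k+1}\le2F_k<1$. By the claim this can happen for only finitely many
$N$, which completes (a).

For (b), take $J=\{s,t-s\}$. Evenness and uniqueness give $F_s=F_{t-s}$. By
\eqref{schur}, Lemma \ref{maxp} applies to each of the three stretches of objects
separated by these two links. If $F_s\le1/2$, it shows that $\Delta_l\ge0$ for
$l\notin J$, and the same inequality is immediate for $l\in J$. So, if
$\lambda(\mathbf w)>1$, the claim implies $F_s>1/2$ for large $N$. Lemma
\ref{maxp} then reverses the middle stretch.

To verify the sufficient condition in (b), take $0<\kappa'<\kappa$. Some gradient
has a partial sum exceeding $\kappa'$, and this remains true after sorting it in
nonincreasing order. The sorted vector is also a gradient. Its partial sums form
a concave sequence vanishing at $0$ and $t$, so those at $s$ and $t-s$ are at
least $s\kappa'/t$. Hence $\lambda(\mathbf e_s+\mathbf e_{t-s})\ge2s\kappa/t$.

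For (c), the penalty $P=c\log\sum_{i,j}e^{\beta_i-\beta_j}$ with $c>0$ satisfies
Condition P, and
\[
g_i=c\Big(\frac{u_i}{\sum_ju_j}-\frac{u_i^{-1}}{\sum_ju_j^{-1}}\Big).
\]
So $\sum_{k\in U}g_k<c$, and \eqref{force} is impossible for $c=1/2$. Also
$\lambda(\mathbf v)=c(\max_iv_i-\min_iv_i)$, so $\kappa=c$ when $t\ge4$. Part (a)
applies if $c>1/2$.
\end{proof}

\section*{Appendix B}

Now let the games be independent draws from the Bradley-Terry model, with
$p_{ij}=u_i/(u_i+u_j)$. Put $M_t=\max_{i,j}u_i/u_j$, and let $c_{ij}$ be the
number of common opponents of $i$ and $j$. An estimate is uniformly consistent
if, after a common rescaling, $\max_i|\hat u_i/u_i-1|=o_p(1)$. Theorem 3 of Yan
(2016) assumes that
\begin{equation}\label{dense}
\max_{i,j}n_{ij}\le N,\qquad\min_{i\ne j}c_{ij}\ge\tau t
\end{equation}
for constants $N$ and $\tau>0$. It states that the PMLE with
$\eps=(\log t/t)^{1/2}$ is uniformly consistent if $M_t=o(1/\eps)$. This range
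cannot be enlarged for the PMLE, but for \eqref{new} it can almost be squared.

\begin{theorem}\label{consistency}
(a) Fix $0<\delta<1/2$, and let $\eps\to0$ with $t\eps/\log t\to\infty$. For
large $t$ there are designs satisfying \eqref{dense} with $N=1$ and
$\tau=\delta/2$, and merits with $M_t=\delta/\eps$, for which the PMLE is not
uniformly consistent. With probability tending to one, it reverses the true order
of a fraction at least $(1-2\delta)^2-o(1)$ of all pairs. For the same data,
Condition A holds with probability tending to one and the ordinary MLE is
uniformly consistent.\\
(b) Under \eqref{dense}, the maximizer of \eqref{new} is uniformly consistent if
$M_t=o(t/\log^3t)$.\\
(c) Under \eqref{dense}, no estimator is uniformly consistent for all sequences
of merits with $M_t\le t$.
\end{theorem}

The comparison of extreme errors in (a) follows Simons and Yao (1999). The
truncation argument in (b) is related to the level-set arguments of Han et al.\
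(2020) and Han, Luo and Xu (2026).

\begin{proof}[Proof of Theorem \ref{consistency}]
(a) Put $n=\lfloor\delta t\rfloor$ and $B=\delta/(2\eps)$. Take two groups
$S_1,S_2$ of $n$ strong objects each, with merits $B$ and $2B$. All pairs in
$S=S_1\cup S_2$ play once. The other objects are weak, with merits
$u_i=1+\delta z_i/12$, where the $z_i$ are equally spaced from $0$ to $1$. A weak
object $i$ plays all of $S_1$ and $k_i$ members of $S_2$. Any two objects have at
least $n-2$ common opponents.

Let $d_i$ be the number of opponents of $i$. For weak $i$, the harmonic mean of
their merits is $H_i=B(n+k_i)/(n+k_i/2)$. As $k_i$ runs from $0$ to $n$,
$\eps H_i$ runs from $\delta/2$ to $2\delta/3$ in steps $O(1/n)$. Choose $k_i$ so
that
\begin{equation}\label{bonus}
\eps H_i=2\delta/3-\delta z_i/6+O(1/n).
\end{equation}

Since $n\eps/\log t\to\infty$, Chernoff bounds show that the following hold
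uniformly, with probability tending to one. Each weak object has
$W_i=(1+o(1))u_id_i/H_i=O(n\eps)$ wins. Each strong object has
$\sum_{j\in S\setminus\{i\}}p_{ji}+o(n)\le7n/6+o(n)$ losses. Moreover, the
tournament on $S$ is strongly connected with probability tending to one, by a
union bound over cuts. Every weak object has a win and a loss, so Condition A
holds. We work on these events.

Let $\hat{\mathbf u}$ be the estimate with perturbation $\eps'\in\{0,\eps\}$, and
let $\hat p_{ij}$ be its fitted probabilities. With sums over opponents, the
likelihood equations give
\begin{align}
(1+2\eps')\sum_{j}\hat p_{ij}&=W_i+\eps'd_i &&(i\text{ weak}),\label{weak}\\
\sum_{j}\hat p_{ji}&=\sum_{j\in S\setminus\{i\}}p_{ji}+o(n)
&&(i\text{ strong}).\label{strong}
\end{align}
Let $i_0$ minimize $\hat u_i$ over $S$. Every strong $j$ has
$\hat p_{ji_0}\ge1/2$, and $\hat p_{ji_0}>3/4$ if $\hat u_j>3\hat u_{i_0}$. By
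\eqref{strong}, the latter holds for at most $2n/3+o(n)$ strong objects. So at
least $n/4$ members of $S_1$ have $\hat u_j\le3\hat u_{i_0}$. Then \eqref{weak}
gives $\hat u_i=O(\eps)\hat u_{i_0}$ for every weak $i$.

The weak objects thus contribute $o(n)$ to \eqref{strong}, and
$\sum_{j\in S\setminus\{i\}}(\hat p_{ij}-p_{ij})=o(n)$ for $i\in S$. Let $R$ be
the range of $\log(\hat u_i/u_i)$ over $S$, and subtract the equations of the two
objects attaining its ends. Each other $j\in S$ contributes at least a constant
multiple of $\min\{R,1\}$. Hence $R=o(1)$, and we may rescale so that
$\hat u_j=(1+o(1))u_j$ on $S$. The left side of \eqref{weak} is now
$(1+o(1))\hat u_id_i/H_i$. Uniformly over weak $i$,
\[
\hat u_i=u_i+\eps'H_i+o(1).
\]
For $\eps'=0$ this is uniform consistency. For $\eps'=\eps$, \eqref{bonus} gives
$\hat u_i=1+2\delta/3-\delta z_i/12+o(1)$. So the PMLE is inconsistent, and it
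reverses all but $o(t^2)$ of the pairs of weak objects.

(b) The constants $C_1,C_2$ below depend only on $N$ and $\tau$. For
$\phi\in[0,1]^t$ put
\[
Z(\phi)=\sum_{i<j}(a_{ij}-n_{ij}p_{ij})(\phi_i-\phi_j),\qquad
V(\phi)=\sum_{i<j}n_{ij}p_{ij}p_{ji}(\phi_i-\phi_j)^2 .
\]
Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $Ee^{\pm Z/4}\le e^{V/16}$. Hence
$\Pr(|Z|>V/4+4y)\le2e^{-y}$. At most $t^{3k}$ vectors have entries in
$t^{-2}\mathbb Z\cap[0,1]$, exactly $k$ of them nonzero. Take $y=4k\log t$, apply
a union bound, and round a general $\phi$ down to this grid. With probability
tending to one, every $\phi$ with $k\ge1$ nonzero entries satisfies
\begin{equation}\label{noise}
|Z(\phi)|\le V(\phi)/4+16k\log t+2N .
\end{equation}

Put $\rho_i=\log(\hat u_i/u_i)$ and $k(x)=\#\{i:\rho_i>x\}$. Let $0<\eta\le1$ and
$\phi_i=\min\{\max(\rho_i-x,0),\eta\}$. The likelihood equations give
\[
\sum_{i<j}n_{ij}(\hat p_{ij}-p_{ij})(\phi_i-\phi_j)
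=Z(\phi)-\langle\mathbf g,\phi\rangle ,
\]
where $\mathbf g$ is the gradient of the penalty and
$|\langle\mathbf g,\phi\rangle|\le1/2$. If $y=\rho_i-\rho_j\ge0$, then
$\hat p_{ij}-p_{ij}\ge p_{ij}p_{ji}(1-e^{-y})\ge p_{ij}p_{ji}(\phi_i-\phi_j)/2$.
So the left side is at least $V(\phi)/2$, and \eqref{noise} gives
$V(\phi)\le C_1k(x)\log t$.

Average the inequality
$(\phi_i-\phi_j)^2\le2(\phi_i-\phi_l)^2+2(\phi_l-\phi_j)^2$ over the common
opponents $l$ of $i$ and $j$, and use $p_{ij}p_{ji}\ge1/(4M_t)$. If $x$ is at
least a median of the $\rho_i$, this yields
\[
\frac t2\,k(x+\eta)\,\eta^2\le\sum_{i<j}(\phi_i-\phi_j)^2
\le\frac{16M_t}{\tau}V(\phi).
\]
For $\eta=C_2(M_t\log t/t)^{1/2}$ with $C_2$ large, we get
$k(x+\eta)\le k(x)/2$. After $\lceil\log_2t\rceil$ steps the count is zero. The
same argument applies below the median. The range of the $\rho_i$ is therefore
$O((M_t\log^3t/t)^{1/2})=o(1)$.

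(c) Compare the merit vectors $(1,t,\dots,t)$ and $(2,t,\dots,t)$. Under each,
object $1$ loses all its games with probability at least $(1-2/t)^{Nt}$, which is
bounded away from zero. Given this event, the data have the same distribution
under both vectors, while the two values of $u_1/u_2$ differ by a factor of two.
\end{proof}

\section*{References}
{\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bradley, R. A. and Terry, M. E. (1952). Rank analysis of incomplete block
designs: I. The method of paired comparisons. \emph{Biometrika} 39, 324--345.

Caron, F. and Doucet, A. (2012). Efficient Bayesian inference for generalized
Bradley-Terry models. \emph{J. Comput. Graph. Statist.} 21, 174--196.

Chebotarev, P. Yu. (1994). Aggregation of preferences by the generalized row sum
method. \emph{Math. Social Sci.} 27, 293--320.

Conner, G. R. and Grant, C. P. (2000). An extension of Zermelo's model for
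ranking by paired comparisons. \emph{European J. Appl. Math.} 11, 225--247.

Csat\'o, L. and R\'onyai, L. (2016). Incomplete pairwise comparison matrices and
weighting methods. \emph{Fund. Inform.} 144, 309--320.

Davidson, R. R. (1970). On extending the Bradley-Terry model to accommodate ties
in paired comparison experiments. \emph{J. Amer. Statist. Assoc.} 65, 317--328.

Duarte, G. L., Lokshtanov, D., Pedrosa, L. L. C., Schouery, R. C. S. and Souza,
U. S. (2019). Computing the largest bond of a graph. \emph{Proceedings of IPEC
2019}.

Ford, L. R., Jr. (1957). Solution of a ranking problem from binary comparisons.
\emph{Amer. Math. Monthly} 64, 28--33.

Glickman, M. E. (2026). Regularization in paired comparison models via
pseudo-games and phantom players. arXiv:2606.03805.

Han, R., Luo, Y. and Xu, Y. (2026). Bradley-Terry model under general comparison
graphs. arXiv:2610.06237.

Han, R., Ye, R., Tan, C. and Chen, K. (2020). Asymptotic theory of sparse
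Bradley-Terry model. \emph{Ann. Appl. Probab.} 30, 2491--2515.

Rao, P. V. and Kupper, L. L. (1967). Ties in paired-comparison experiments: a
generalization of the Bradley-Terry model. \emph{J. Amer. Statist. Assoc.} 62,
194--204.

Simons, G. and Yao, Y.-C. (1999). Asymptotics when the number of parameters tends
to infinity in the Bradley-Terry model for paired comparisons.
\emph{Ann. Statist.} 27, 1041--1060.

Szczecinski, L. (2026). Ranking by points and ordinal models. arXiv:2608.23859.

Varin, C. and Firth, D. (2024). Tractable ridge regression for paired
comparisons. \emph{Stat} 13, e70028.

Yan, T. (2016). Ranking in the generalized Bradley-Terry models when the strong
connection condition fails. \emph{Comm. Statist. Theory Methods} 45, 340--353.
arXiv:1411.1168.
\par}

\end{document}
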